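# EXACT PENALIZATION WITH A SMALL NONSMOOTH TERM: A PROOF WITHOUT RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonlinear program with $C^1$ data and a local solution having a unique Lagrange multiplier, Bonnans proved that the Lagrangian plus a small nonsmooth term is an exact penalty function, for suitable approximations of the multiplier. We give a short proof that uses only compactness and differentiation along a segment. It needs no restoration operator, error bound, implicit function theorem or theorem of the alternative. It also shows that the penalized and constrained problems have the same solutions on every small ball centered at a Kuhn-Tucker point with a unique multiplier, even if that point is not a local solution.

**AMS Classifications:** 90C30, 90C31, 49K40.

**Key Words:** Nonlinear programming, exact penalty, unique Lagrange multiplier, sensitivity.

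## 1.- Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ and $g:\mathbb{R}^n\to\mathbb{R}^p$ be of class $C^1$, and let $(I,J)$ be a partition of $\{1,\dots,p\}$. The problem under study is

$$\min f(x)\ ;\ g(x)\ll 0, \tag{$P$}$$

where $z\ll u$ means that $z_i=u_i$ for $i\in I$ and $z_j\le u_j$ for $j\in J$. A Lagrange multiplier at a point $\bar x$ is a vector $\bar\lambda\in\mathbb{R}^p$ satisfying

$$f'(\bar x)+\bar\lambda^t g'(\bar x)=0;\quad g(\bar x)\ll0;\quad \bar\lambda_j\ge0,\ \ \bar\lambda_jg_j(\bar x)=0,\ j\in J. \tag{1.1}$$

Write $a^+:=\max(a,0)$ and $a^-:=\max(-a,0)$. For $z\in\mathbb{R}^p$, set $z^\sharp_i:=z_i$ if $i\in I$ and $z^\sharp_j:=z_j^+$ if $j\in J$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb{R}^p$, with dual norm $\|y\|_*:=\max\{y^tz\ ;\ \|z\|\le1\}$, and consider the potential

$$\mathcal{L}_r(x,\lambda):=f(x)+\lambda^tg(x)+r\|g(x)^\sharp\|. \tag{1.2}$$

For $\lambda=0$ this is the classical nonsmooth penalty function. Charalambous [5] and Han and Mangasarian [9] obtained its exactness for $r>\|\bar\lambda\|_*$ under a second order sufficient condition. Bonnans [3] showed that, at a local solution with a unique multiplier, no second order condition is needed. He also showed that $r>\|\lambda-\bar\lambda\|_*$ suffices in (1.2) when $\lambda$ satisfies condition (2.3) below.

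The proof in [3], the only one of the full statement that we know, combines Kyparisis' characterization of unique multipliers [10] with Robinson's stability theorem [12] to build two restoration operators. It estimates the change of cost along each, and then examines the multipliers at neighboring solutions. General local exactness theorems, such as Dolgopolik [8, Theorem 2.4] and Abbasov [1, Theorem 3.4], also pass through nearby feasible points, by assuming or proving an error bound. Their thresholds involve the constant in that bound rather than the multiplier.

We never estimate the distance to the feasible set. We bound (1.2) from below by an auxiliary potential, and show that a minimizer of that potential at which its nonsmooth term is nonzero would produce, in the limit, a second multiplier.

Several ingredients are classical. Minimizing a penalty function over a ball, normalizing the constraint violation and passing to the limit is the method of McShane [11] and of Bertsekas and Ozdaglar [2]. The sign information that we retain along the sequence is that used in the pseudonormality condition of [2]. Di Pillo and Grippo [7] also obtain exactness by excluding infeasible minimizers. Treating the inequalities with positive multipliers as equalities comes from [10] and [3].

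In [2] and [11], the minimizers are kept off the boundary of the ball by a strict minimum or by a quadratic term added to the cost. Neither device is available here, since solutions need not be isolated and the cost must not be changed. The point of our argument is to shrink the ball and allow minimizers on its boundary: the sign of the violation then cancels the effect of the boundary in the limit.

Section 2 states the theorem. Section 3 studies the auxiliary potential, and section 4 completes the proof. Section 5 deduces the lower estimate for perturbed problems given in [3]. None of the proofs relies on a cited result.

## 2.- Main Result

From now on, $\bar x$ is a point at which (1.1) has *exactly one* solution $\bar\lambda$. Let $B(\bar x,\alpha)$ be the closed ball with center $\bar x$ and radius $\alpha$, for any fixed norm on $\mathbb{R}^n$, and consider

$$\min f(x)\ ;\ g(x)\ll0\ ;\ x\in B(\bar x,\alpha). \tag{$P_\alpha$}$$

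When $\bar x$ is a local solution of $(P)$, a function is called an *exact penalty function* in [3] if, for small $\alpha>0$, its minimizers over $B(\bar x,\alpha)$ are precisely the solutions of $(P_\alpha)$. Put

$$s:=\{j\in J\ ;\ \bar\lambda_j>0\}.$$

**Theorem 1.** *Assume that $f$ and $g$ are $C^1$ and that $\bar\lambda$ is the unique Lagrange multiplier at $\bar x$. Let $\lambda\in\mathbb{R}^p$ satisfy*

$$0\le\lambda_j<\bar\lambda_j,\ \ j\in s;\qquad \lambda_j=0,\ \ j\in J\setminus s, \tag{2.3}$$

*and let $r>\|\lambda-\bar\lambda\|_*$. Then, for every sufficiently small $\alpha>0$, problem $(P_\alpha)$ and the problem of minimizing $\mathcal{L}_r(\cdot,\lambda)$ over $B(\bar x,\alpha)$ have the same value and the same solutions. In particular, if $\bar x$ is a local solution of $(P)$, then $\mathcal{L}_r(\cdot,\lambda)$ is an exact penalty function.*

Condition (2.3) is that of [3], written separately on $s$ and on $J\setminus s$. The last assertion is therefore Theorem 1 of [3].

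## 3.- An Auxiliary Potential

Let $|\cdot|$ be the Euclidean norm. For $z\in\mathbb{R}^p$, define $z^\flat$ by

$$z^\flat_i:=z_i,\ \ i\in I\cup s,\qquad z^\flat_j:=z_j^+,\ \ j\in J\setminus s.$$

Given $\varepsilon>0$, set

$$\varphi(x):=f(x)+\bar\lambda^tg(x)+\varepsilon|g(x)^\flat|.$$

The function $a\mapsto(a^+)^2$ is $C^1$, with derivative $2a^+$. Hence $\varphi$ is differentiable wherever $g(x)^\flat\ne0$, with

$$\varphi'(x)=f'(x)+\bar\lambda^tg'(x)+\varepsilon v^tg'(x),\qquad v:=g(x)^\flat/|g(x)^\flat|. \tag{3.4}$$

**Proposition 3.1.** Fix $\varepsilon>0$. For every sufficiently small $\alpha>0$, each minimizer $x$ of $\varphi$ over $B(\bar x,\alpha)$ satisfies $g(x)^\flat=0$.

**Proof.** Otherwise there are radii $\alpha_k\searrow0$ and minimizers $x_k=\bar x+\alpha_kh_k$ of $\varphi$ over $B(\bar x,\alpha_k)$ with $g(x_k)^\flat\ne0$. Put $v_k:=g(x_k)^\flat/|g(x_k)^\flat|$. Along a subsequence, $h_k\to h$ and $v_k\to v\ne0$.

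If $g_j(\bar x)<0$, then $j\in J\setminus s$, so the $j$-th component of $v_k$ is zero for large $k$. Consequently

$$v_j\ge0,\ \ j\in J\setminus s;\qquad v_jg_j(\bar x)=0,\ \ j\in J, \tag{3.5}$$

and $v_k^tg(\bar x)=0$ for large $k$. Since $v_k^tg(x_k)=|g(x_k)^\flat|>0$, we obtain

$$v^tg'(\bar x)h=\lim_k v_k^t\,\frac{g(x_k)-g(\bar x)}{\alpha_k}\ \ge\ 0. \tag{3.6}$$

Take any $d\in B(0,1)$. The segment from $x_k$ to $\bar x+\alpha_kd$ lies in $B(\bar x,\alpha_k)$, so minimality gives $\varphi'(x_k)(d-h_k)\ge0$. By (3.4) and (1.1), $\varphi'(x_k)\to\varepsilon v^tg'(\bar x)$. Passing to the limit and using (3.6), we get

$$v^tg'(\bar x)d\ \ge\ v^tg'(\bar x)h\ \ge\ 0.$$

This holds for $-d$ as well as for $d$, hence $v^tg'(\bar x)=0$. With (3.5) and $\bar\lambda_j>0$ for $j\in s$, it follows that $\bar\lambda+\tau v$ satisfies (1.1) for small $\tau>0$. This contradicts the uniqueness of $\bar\lambda$. ■

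## 4.- Proof of the Main Result

a) We first choose $\varepsilon$ so that $\varphi\le\mathcal{L}_r(\cdot,\lambda)$. By (2.3), the bound on $r$ and the equivalence of norms, there is $\varepsilon>0$ such that

$$\varepsilon\le\bar\lambda_j-\lambda_j,\ \ j\in s;\qquad \varepsilon|y|\le(r-\|\lambda-\bar\lambda\|_*)\|y\|,\ \ y\in\mathbb{R}^p.$$

As $\lambda_j=\bar\lambda_j=0$ on $J\setminus s$, and $z_j=z_j^+-z_j^-$, every $z\in\mathbb{R}^p$ satisfies

$$\begin{aligned}(\lambda-\bar\lambda)^tz+r\|z^\sharp\|&=(\lambda-\bar\lambda)^tz^\sharp+r\|z^\sharp\|+\sum_{j\in s}(\bar\lambda_j-\lambda_j)z_j^-\\ &\ge\varepsilon|z^\sharp|+\varepsilon\sum_{j\in s}z_j^-\ \ge\ \varepsilon|z^\flat|.\end{aligned} \tag{4.7}$$

The last step is the triangle inequality. Take $z=g(x)$, and note that $\lambda^tg(x)\le0$ when $x$ is feasible. Then

$$\varphi(x)\le\mathcal{L}_r(x,\lambda)\ \text{ for all }x;\qquad \mathcal{L}_r(x,\lambda)\le f(x)\ \text{ if }g(x)\ll0. \tag{4.8}$$

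b) Let $\alpha$ be small enough for Proposition 3.1. Put $B:=B(\bar x,\alpha)$, let $F$ be the feasible set of $(P_\alpha)$, and let $m$ be the minimum of the continuous function $\varphi$ over $B$. Any point $x$ attaining $m$ satisfies $g(x)^\flat=0$. Thus $x\in F$ and $\bar\lambda^tg(x)=0$, so $f(x)=\varphi(x)=m$. By (4.8),

$$\min_B\varphi=\min_B\mathcal{L}_r(\cdot,\lambda)=\min_Ff=m,$$

and

$$\operatorname*{argmin}_B\varphi\ \subset\ \operatorname*{argmin}_Ff\ \subset\ \operatorname*{argmin}_B\mathcal{L}_r(\cdot,\lambda)\ \subset\ \operatorname*{argmin}_B\varphi.$$

The three sets therefore coincide, which proves Theorem 1. ■

## 5.- Relation with Perturbation Theory

Exact penalization is tied to lower bounds on the value of

$$\min f(x)\ ;\ g(x)\ll u\ ;\ x\in B(\bar x,\alpha); \tag{$Q^u_\alpha$}$$

see Clarke [6] and Burke [4]. Theorem 2 of [3] is such a bound. It is derived there through a proposition that assumes $z\ll u\Rightarrow\|z^\sharp\|\le\|u^\sharp\|$. The auxiliary potential gives it directly, for any norm. We use the convention $\inf\emptyset=+\infty$.

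**Theorem 2.** *Under the hypotheses of Theorem 1, for every sufficiently small $\alpha>0$ and every $u\in\mathbb{R}^p$,*

$$\inf(Q^u_\alpha)+\lambda^tu+r\|u^\sharp\|\ \ge\ \min(P_\alpha).$$

**Proof.** Take $\varepsilon$ and $\alpha$ as in section 4, and put $\psi(z):=\bar\lambda^tz+\varepsilon|z^\flat|$. This function is nondecreasing in each $z_j$, $j\in J$. For $j\in J\setminus s$, this is because it depends on $z_j$ only through $(z_j^+)^2$. For $j\in s$, it is because $|z^\flat|$ is 1-Lipschitz in $z_j$ and $\varepsilon\le\bar\lambda_j$. If $x$ is feasible for $(Q^u_\alpha)$, part b) of section 4 and (4.7) then give

$$\min(P_\alpha)\le\varphi(x)=f(x)+\psi(g(x))\le f(x)+\psi(u)\le f(x)+\lambda^tu+r\|u^\sharp\|.$$

Taking the infimum over $x$ gives the result. ■
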